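# Joint Sampling Distribution of Actual and Estimated Errors for Linear Discriminant Analysis: A Short Proof by Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error estimate is useful only insofar as it is related to the actual error of the designed classifier. Zollanvari, Braga-Neto and Dougherty determined this relation exactly for univariate Linear Discriminant Analysis (LDA) with Gaussian classes, expressing the joint distribution of the actual error and the resubstitution or leave-one-out estimate through Gaussian orthant probabilities. This paper gives a short proof of their result, including the joint density, for arbitrary variances and sample sizes. Every quantity that decides whether a training point is misclassified equals the difference of the sample means plus a multiple of one residual. This identity treats both estimators at once, removes the matrix computations of the original proof, and shows that two of the five summations in the leave-one-out formula are unnecessary. It also yields an exact multivariate representation and an explanation of the nearly flat regression of the actual on the estimated error.

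**Keywords:** Error Estimation, Linear Discriminant Analysis, Joint Distribution, Residuals, Resubstitution, Leave-One-Out.

## 1 Introduction

When observations are scarce, as in many gene-expression studies, a classifier has to be assessed on the data used to design it. Two common ways of doing so are resubstitution [1] and leave-one-out [2]. What either estimate says about the actual error is determined by the joint distribution of the two quantities at the sample size in hand.

For LDA with Gaussian classes, John found the distribution of the actual error [3]. Hills [4], Foley [5] and Moran [6] studied moments of the resubstitution estimator. Zollanvari, Braga-Neto and Dougherty obtained the marginal distributions of both estimators [7], and then their exact joint distributions with the actual error in the univariate case [8]. A general account of the subject is given in [9].

The main result of [8] is stated in three lemmas and eight theorems. Its proof handles the two estimators separately. For each one, a matrix $A$ acting on the data is built block by block, and $A\Sigma_XA^T$ is evaluated. For leave-one-out, even the event of no errors is expanded into $2^n$ sign patterns. The densities are then found by conditioning the resulting high-dimensional Gaussian vectors. This is the proof with which we compare ours, and we know of no shorter one.

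The present paper replaces these steps by one identity. Let $D$ be the difference of the sample means and $R_i$ the signed residual of the $i$-th point. That point is misclassified exactly when

$$
D+(2+h)R_i\qquad\text{and}\qquad D-hR_i
$$

have opposite signs. Here $h=0$ for resubstitution, and $h=1/(n_c-1)$ for leave-one-out in a class of size $n_c$. Since $D$ lies between the two numbers, a correctly classified point has only one possible sign pattern. Since the residuals are independent of the sample means, all covariances can be read off, and the densities require conditioning only the scalar $D$. No result of [8] is assumed.

Several ingredients are borrowed. The distinction between direct and reverse classification, and the grouping of sign patterns by symmetry, come from [8]. Writing a leave-one-out discriminant as a perturbation of the full one goes back to Lachenbruch and Mickey [2] and to Fukunaga and Kessell [10]. The independence of Gaussian means and residuals is classical, as is conditioning on the sample means in the study of LDA [3, 5]. The closest use of this independence that we know is by Bates, Hastie and Tibshirani [11], who show that cross-validation and actual error are independent, given the design, in Gaussian least-squares regression.

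Section 2 fixes the notation. Section 3 derives the joint distribution and density and matches them with the statements of [8]. Sections 4 and 5 give two by-products, on which the main result does not depend, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Mathematical Preliminaries

Let $X_1,\dots,X_n$ be independent, with $n=n_0+n_1$. The first $n_0$ points form class 0 and have distribution $N(\mu_0,\sigma_0^2)$. The others form class 1 and have distribution $N(\mu_1,\sigma_1^2)$. As in [8], the classes are equally likely, $\mu_0>\mu_1$, and $\sigma_0,\sigma_1>0$ are arbitrary. We write $\Phi$ for the standard Gaussian distribution function, $\varphi(\cdot,\mu,\sigma^2)$ for the $N(\mu,\sigma^2)$ density, and $\varphi_c$ for the density of class $c$. The symbol $\mathbf 1$ denotes a vector of ones, and vector inequalities hold componentwise.

From the sample means $\hat\mu_0,\hat\mu_1$, form

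$$
D=\hat\mu_0-\hat\mu_1,\qquad \hat\mu=\tfrac12(\hat\mu_0+\hat\mu_1).
$$

LDA assigns $x$ to class 0 if $W(x)=(x-\hat\mu)D$ is positive, and to class 1 otherwise. The actual error $\varepsilon$ is the probability, given the sample, of misclassifying a new point. The estimated error is $\hat\varepsilon=K/n$, where $K$ counts misclassified training points. Resubstitution tests every point with $W$. Leave-one-out, which requires $n_0,n_1\ge2$, tests every point with the discriminant designed without it.

The pair $(D,2\hat\mu)$ is Gaussian with mean $(\delta,\mu_0+\mu_1)$, common variance $v$ and covariance $u$, where

$$
\delta=\mu_0-\mu_1,\qquad v=\frac{\sigma_0^2}{n_0}+\frac{\sigma_1^2}{n_1},\qquad u=\frac{\sigma_0^2}{n_0}-\frac{\sigma_1^2}{n_1}. \tag{1}
$$

Define the signed residuals by $R_i=X_i-\hat\mu_0$ in class 0 and $R_i=\hat\mu_1-X_i$ in class 1. Those of class $c$ form a centered vector $R^c$ with covariance matrix

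$$
S_c=\sigma_c^2\left(\mathbf I-\tfrac1{n_c}\mathbf 1\mathbf 1^T\right). \tag{2}
$$

All these variables are jointly Gaussian, and $\operatorname{Cov}(X_i-\hat\mu_c,\hat\mu_c)=0$ within class $c$. Hence

$$
R^0,\quad R^1,\quad (D,\hat\mu)\quad\text{are mutually independent.} \tag{3}
$$

## 3 Univariate Case

Throughout, $s=\pm1$ is the direction of classification. The event $[sD>0]$ is direct classification for $s=1$ and reverse classification for $s=-1$.

### 3.1 Actual Error

On $[sD>0]$ we have $\varepsilon=\varepsilon_s(\hat\mu)$, where

$$
\varepsilon_+(w)=\frac12\left[\Phi\left(\frac{w-\mu_0}{\sigma_0}\right)+\Phi\left(\frac{\mu_1-w}{\sigma_1}\right)\right],\qquad \varepsilon_-=1-\varepsilon_+ . \tag{4}
$$

The derivative $\varepsilon_+'=\frac12(\varphi_0-\varphi_1)$ has the sign of $\log(\varphi_0/\varphi_1)$. This is an increasing linear function if $\sigma_0=\sigma_1$, and a quadratic otherwise. It takes both signs, because both densities integrate to one. It therefore crosses zero upward at one point $w_1$ and, in the quadratic case, downward at one point $w_2$. Put $w_2=\infty$ in the linear case.

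Since $\varepsilon_+$ tends to $\frac12$ at both ends of the line, join these ends at a point $\infty$. On the resulting circle, $\varepsilon_+$ is continuous and strictly increases along both arcs from $w_1$ to $w_2$. Thus the set where $\varepsilon_s<z$ is an arc, possibly empty or the whole circle, and it contains $\infty$ exactly when $z>\frac12$. This proves the following.

**Lemma 1.** *The set $A_s(z)=\{w\in\mathbb R:\varepsilon_s(w)<z\}$ is an interval for $z\le\frac12$, and the complement of an interval for $z>\frac12$. The interval may be empty, and its finite endpoints solve $\varepsilon_s(w)=z$. Moreover,*

$$
P(K=k,\ \varepsilon<z)=\sum_{s=\pm1}P\big(K=k,\ \hat\mu\in A_s(z),\ sD>0\big). \tag{5}
$$

### 3.2 Resubstitution and Leave-One-Out

Put $h_c=0$ for resubstitution and $h_c=1/(n_c-1)$ for leave-one-out. For a point $X_i$ of class $c$, let

$$
U_i=D+(2+h_c)R_i,\qquad V_i=D-h_cR_i. \tag{6}
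$$

A point of class 0 is tested with the means $\hat\mu_0-h_0R_i$ and $\hat\mu_1$. Their difference is $V_i$, and $X_i$ minus their midpoint is $U_i/2$. A point of class 1 is tested with the means $\hat\mu_0$ and $\hat\mu_1+h_1R_i$. Their difference is $V_i$, and $X_i$ minus their midpoint is $-U_i/2$.

By (3), each of $D,U_i,V_i$ has variance at least $v>0$, so almost surely none is zero. In either class, then, the point is correctly classified exactly when $U_iV_i>0$. Finally, (6) places $D$ between $U_i$ and $V_i$, so at least one of them has the sign of $D$. We record the conclusion.

**Lemma 2.** *Almost surely on $[sD>0]$, the pair $(sU_i,sV_i)$ has signs $(+,+)$ if $X_i$ is correctly classified, and $(+,-)$ or $(-,+)$ if it is misclassified. The signs $(-,-)$ never occur on $[sD>0]$.*

Collect the variables in the vector

$$
Y=(U_1,\dots,U_{n_0},\,V_1,\dots,V_{n_0},\,U_{n_0+1},\dots,U_n,\,V_{n_0+1},\dots,V_n,\,D)^T .
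$$

Let $J_k$ be the set of quadruples $j=(\alpha_0,\beta_0,\alpha_1,\beta_1)$ of nonnegative integers with sum $k$ and $\alpha_c+\beta_c\le n_c$. Let $E_j$ be the diagonal matrix that, within each class $c$, changes the sign of $V_i$ for the first $\alpha_c$ points and of $U_i$ for the next $\beta_c$ points. Put

$$
N_j=\prod_{c=0,1}\binom{n_c}{\alpha_c+\beta_c}\binom{\alpha_c+\beta_c}{\alpha_c}.
$$

**Theorem 1.** *For either estimator, $k=0,\dots,n$, $s=\pm1$, and every Borel set $B\subseteq\mathbb R$,*

$$
P(K=k,\ \hat\mu\in B,\ sD>0)=\sum_{j\in J_k}N_j\,P(sE_jY>\mathbf 0,\ \hat\mu\in B). \tag{7}
$$

*Furthermore,*

$$
\begin{bmatrix}Y\\2\hat\mu\end{bmatrix}\sim N\left(\begin{bmatrix}\delta\mathbf 1\\ \mu_0+\mu_1\end{bmatrix},\ \begin{bmatrix}v\mathbf 1\mathbf 1^T+\Gamma&u\mathbf 1\\u\mathbf 1^T&v\end{bmatrix}\right), \tag{8}
$$

*where*

$$
\Gamma=\operatorname{diag}(\Gamma_0,\Gamma_1,0),\qquad
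\Gamma_c=\begin{bmatrix}(2+h_c)^2S_c&-h_c(2+h_c)S_c\\-h_c(2+h_c)S_c&h_c^2S_c\end{bmatrix}.
$$

The proof is in the Appendix.

For $B=(a,b)$, each term of (7) is the probability that the Gaussian vector $(sE_jY,\ 2\hat\mu-2a,\ 2b-2\hat\mu)$ is positive. An infinite endpoint removes the corresponding component, and the complement of an interval splits into half-lines. Equations (5), (7) and (8) therefore give the joint distribution of $\hat\varepsilon$ and $\varepsilon$ as a finite sum of explicit Gaussian orthant probabilities.

### 3.3 Joint Density

Here "density" refers to counting measure in $K$ and Lebesgue measure in the other variable.

**Theorem 2.** *For either estimator, let*

$$
Y_w\sim N\left(\Big[\delta+\frac uv(2w-\mu_0-\mu_1)\Big]\mathbf 1,\ \Big(v-\frac{u^2}{v}\Big)\mathbf 1\mathbf 1^T+\Gamma\right). \tag{9}
$$

*The measure $B\mapsto P(K=k,\ \hat\mu\in B,\ sD>0)$ has density*

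$$
f_{k,s}(w)=\varphi\left(w,\frac{\mu_0+\mu_1}2,\frac v4\right)\sum_{j\in J_k}N_j\,P(sE_jY_w>\mathbf 0). \tag{10}
$$

*Apart from finitely many values of $z$, the joint density of $(K,\varepsilon)$ is*

$$
p(K=k,\ \varepsilon=z)=\sum_{s=\pm1}\ \sum_{w:\,\varepsilon_s(w)=z}\frac{2f_{k,s}(w)}{|\varphi_0(w)-\varphi_1(w)|}. \tag{11}
$$

The proof is in the Appendix.

### 3.4 Correspondence With the Original Formulas

This subsection only translates notation, to confirm that all the univariate results of [8] have been obtained.

*Actual error.* The case lists in Lemmas 1–3 of [8] are (5) and (11), written out according to the position of $z$ among

$$
\varepsilon_+(w_1)\le\varepsilon_-(w_2)\le\tfrac12\le\varepsilon_+(w_2)\le\varepsilon_-(w_1).
$$

The outer inequalities hold because (4) and $\mu_0>\mu_1$ give $\varepsilon_+(2\mu_0-w)<\varepsilon_-(w)$ for all real $w$.

*Resubstitution.* Here $V_i=D$. Terms with some $\alpha_c>0$ vanish, and the components $V_i$ may be deleted. With $l=\beta_0$, the weight is $N_j=\binom{n_0}{l}\binom{n_1}{k-l}$. The vector $Z_1$ of [8] is

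$$
(U_1,\dots,U_n,\ D,\ 2\hat\mu-2a,\ 2b-2\hat\mu).
$$

By (8), its within-class covariance blocks are $v\mathbf 1\mathbf 1^T+4S_c$ and its other covariances are $\pm v$ or $\pm u$, in agreement with [8, Eq. (26)]. The formulas in Theorems 1–4 of [8] are (7) with $B$ equal to $(a,b)$, its complement, or $\mathbb R$. The marginal probability is the sum over $s$.

*Leave-one-out.* The vector $Z_1$ of [8] is $(Y,\ 2\hat\mu-2a,\ 2b-2\hat\mu)$ with the components of class $c$ multiplied by $\lambda_c=(n_c-1)/n_c$, which changes no signs. Its class-0 covariance block is $\lambda_0^2(v\mathbf 1\mathbf 1^T+\Gamma_0)$. The entries are $x\sigma_0^2/n_0^2+\lambda_0^2\sigma_1^2/n_1$, with $x$ as follows.

| | $U,U$ | $V,V$ | $U,V$ |
|---|---|---|---|
| same point | $(n_0-1)(4n_0-3)$ | $n_0-1$ | $1-n_0$ |
| different points | $2-3n_0$ | $n_0-2$ | $n_0$ |

This is [8, Eq. (35)]. The class-1 block follows by exchanging indices. All other covariances are $\pm v$ or $\pm u$ times the scale factors, as in [8, Eqs. (36), (38)–(40)].

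The indices $l,p,q$ of Theorem 7 in [8] correspond to $j=(p,\ l-p,\ q,\ k-l-q)$. The two further summations there, and those in Theorem 6, run over the numbers of points with signs $(-,-)$. By Lemma 2, every term containing such a point is zero, and what remains is (7). For example, with $n_0=n_1=10$ and $k=0$, a sum of 121 terms reduces to one.

*Densities.* After the same deletion or scaling, $Y_a$ is the vector called $Y$ in Theorems 5 and 8 of [8], and those theorems become (10).

*Misprints.* Numbering here follows the manuscript version of [8], which needs the following corrections.

- In Theorem 7, the $Z_2$ in the first formula should be $Z_1$, and the block $-\mathbf 1_{n_1-k+l}$ should have a plus sign.
- Lemma 3 lacks a factor 2, because $|\varepsilon_s'|=\frac12|\varphi_0-\varphi_1|$.
- Theorems 5 and 8 lack a factor 2, because they use the density of $2\hat\mu$ in place of that of $\hat\mu$.

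## 4 Multivariate Case

In higher dimensions, [8] gives an approximation. The residual decomposition remains exact there.

Let the classes be $N(\mu_c,\sigma_c^2\mathbf I)$ in $\mathbb R^d$, with $n_0,n_1\ge2$ and $W(x)=(x-\hat\mu)^TD$. After a linear change of coordinates, this includes LDA with any known, nonsingular, common covariance matrix. Statement (3) and the computation following (6) hold for vectors. Thus, almost surely, $X_i$ is misclassified exactly when $U_i^TV_i<0$. The actual error is

$$
\varepsilon=\frac12\left[\Phi\left(\frac{(\hat\mu-\mu_0)^TD}{\sigma_0\|D\|}\right)+\Phi\left(\frac{(\mu_1-\hat\mu)^TD}{\sigma_1\|D\|}\right)\right].
$$

Let $\phi_c$ be the $N(\mathbf 0,\sigma_c^2\mathbf I)$ density. For fixed $x\in\mathbb R^d$ and $t\in\mathbb R$, define

$$
g_c(r)=\begin{cases}t\,\phi_c(r),&\text{if }(x+(2+h_c)r)^T(x-h_cr)<0,\\ \phi_c(r),&\text{otherwise.}\end{cases}
$$

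**Theorem 3.** *For either estimator, $P(K=k,\ \varepsilon<z)=E\big[q_k(D)\,I_{\{\varepsilon<z\}}\big]$, where*

$$
\sum_{k=0}^nq_k(x)\,t^k=\prod_{c=0,1}(2\pi n_c\sigma_c^2)^{d/2}\,g_c^{*n_c}(\mathbf 0) \tag{12}
$$

*and $g^{*m}$ denotes the $m$-fold convolution of $g$.*

The proof is in the Appendix. We make no claim about the numerical cost of evaluating this representation.

## 5 Conditional Bounds and Regression for the Actual Error

Return to the univariate case and suppose that $u=0$, as happens with equal variances and equal sample sizes. By (1) and (3), $\hat\mu$ is then independent of $(D,R^0,R^1)$, and hence of $(K,D)$. Whenever $P(K=k)>0$, put $\rho_k=P(D<0\mid K=k)$. Then

$$
P(\varepsilon<z\mid K=k)=(1-\rho_k)\,P\big(\hat\mu\in A_+(z)\big)+\rho_k\,P\big(\hat\mu\in A_-(z)\big),
$$

$$
E[\varepsilon\mid K=k]=e+(1-2e)\rho_k,\qquad e=E[\varepsilon_+(\hat\mu)].
$$

In this case the estimate carries information about the actual error only through the probability that the classifier points the wrong way. The regression is therefore nearly constant over any range of $k$ in which that probability is small. This agrees with the nearly horizontal curves found numerically in [8], and it parallels the result of [11].

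## 6 Conclusion

The exact joint distribution of [8] follows from identity (6) and the independence of Gaussian means and residuals. The two estimators differ only in the constants $h_c$. No separate argument is needed for unequal variances or for a nonzero number of errors, and the leave-one-out formula becomes shorter along with its proof.

## Appendix

**Proof of Theorem 1.** Prescribe the signs $(+,-)$ or $(-,+)$ for $k$ of the pairs $(sU_i,sV_i)$, and $(+,+)$ for the others. By Lemma 2, these prescriptions, intersected with $[\hat\mu\in B,\ sD>0]$, partition the event on the left of (7) up to a null set. Exactly $N_j$ of them have $\alpha_c$ pairs $(+,-)$ and $\beta_c$ pairs $(-,+)$ in class $c$, for $c=0,1$.

Permuting the observations within classes preserves their joint distribution, fixes $D$ and $\hat\mu$, and permutes the pairs. Each of those $N_j$ events therefore has probability $P(sE_jY>\mathbf 0,\ \hat\mu\in B)$. This proves (7).

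By (6),

$$
Y=D\mathbf 1+G,\qquad G=\big((2+h_0)R^0,\ -h_0R^0,\ (2+h_1)R^1,\ -h_1R^1,\ 0\big). \tag{13}
$$

By (2) and (3), $G$ has distribution $N(\mathbf 0,\Gamma)$ and is independent of $(D,\hat\mu)$. Together with (1), this gives (8). $\square$

**Proof of Theorem 2.** By (1), the distribution of $D$ given $\hat\mu=w$ is Gaussian, with mean $\delta+\frac uv(2w-\mu_0-\mu_1)$ and variance $v-u^2/v$. Under this conditioning, $G$ keeps its distribution and remains independent of $D$. So (13) shows that $Y$ is conditionally distributed as $Y_w$. Since $\hat\mu\sim N\big(\frac{\mu_0+\mu_1}2,\frac v4\big)$, the right side of (7) equals $\int_Bf_{k,s}(w)\,dw$. This proves (10).

The points $w_1,w_2$ cut the line into at most three open intervals. On each, $\varepsilon_s$ is strictly monotone with $|\varepsilon_s'|=\frac12|\varphi_0-\varphi_1|>0$. Substituting $z=\varepsilon_s(w)$ on each interval and summing over the intervals and over $s$ gives (11). $\square$

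**Proof of Theorem 3.** The count $K$ is a function of $(D,R^0,R^1)$, while $\varepsilon$ is a function of $(D,\hat\mu)$. By (3), $P(K=k\mid D,\hat\mu)$ is a function $q_k(D)$ of $D$ alone, which gives the first formula. Given $D=x$, the error counts of the two classes are independent, so their generating functions multiply.

Fix a class $c$ and put $m=n_c$. Its residuals are distributed as $r_i=\xi_i-\bar\xi$, where $\xi_1,\dots,\xi_m$ are independent with density $\phi_c$. Make the linear change of variables to $(r_1,\dots,r_{m-1},\bar\xi)$ and use

$$
\sum_i\|\xi_i\|^2=\sum_i\|r_i\|^2+m\|\bar\xi\|^2 .
$$

This shows that $(r_1,\dots,r_{m-1})$ has density proportional to $\prod_{i=1}^m\phi_c(r_i)$, where $r_m=-\sum_{i<m}r_i$. The integral of this product is $\phi_c^{*m}(\mathbf 0)=(2\pi m\sigma_c^2)^{-d/2}$. Inserting a factor $t$ for each misclassified point turns the integral into $g_c^{*m}(\mathbf 0)$. The ratio of the two is the generating function for class $c$, which proves (12). $\square$
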